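# How Many Regions? Estimating the Risk of Optimal Dyadic Partitions from Few Labels, for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A region-based predictor uses its own hypothesis on each of $n$ regions, and learning one takes $\Omega(n)$ labels in the worst case. We show that finding out how well $n$ regions can do is far cheaper. The regions are the leaves of a dyadic decision tree on $D$ features of at most $L$ bits, the hypotheses come from any finite set $\mathcal H$, and the loss is bounded. With no assumption on the inputs or the labels, one batch of $\exp(\mathrm{poly}(D,\log L,1/\epsilon))\log(2|\mathcal H|)$ label requests estimates the risk of the best $n$-region predictor on a pool to within $\epsilon$. The guarantee holds for all $n$ at once, with no slack in $n$. For fixed $D$ and $\epsilon$ and $L=O(\log n)$, the dependence on $n$ is $\exp((\log\log n)^{O(1)})$. For axis-parallel trees with arbitrary thresholds, the same bound holds with a slack in the number of leaves that is polylogarithmic in the pool size when $D$ is fixed.

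The main tool is a construction of a near-optimal tree in which each leaf is computed locally. We also prove that $(\log n)^{(D-1)/2-o(1)}$ labels are necessary for fixed $D\ge2$, and that oblique splits require $n^{1/2-o(1)}$ labels already in the plane. Our results concern label complexity and not running time.

## 1 Introduction

Dividing the input space into regions, and fitting a separate hypothesis on each, lowers the approximation error of a learner. It also raises the labeling cost, since every region needs examples of its own. Before paying that cost, one would like to know what it buys. Can we tell how accurate the best predictor with $n$ regions is, without requesting enough labels to learn it?

Cortes et al. [2019] introduced region-based active learning and showed how to allocate labeling effort over a given partition. In their experiments, twenty random regions were sometimes worse than ten, and they left open how the regions should be chosen. Their later algorithm ARBAL [Cortes et al., 2020] grows a partition by accepting a split when the labels certify that this split helps. Such a test cannot detect a gain that appears only after many splits, as with a checkerboard. The usual alternative is to fit a model of each size and validate it, which costs as many labels as learning the largest model.

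Estimating the best achievable risk with fewer labels than learning requires has been studied in property testing and, under the name of estimating learnability, by Kong and Valiant [2018]. On the line, the problem is well understood. Balcan et al. [2012] test unions of $n$ intervals, and Blum and Hu [2018] estimate their optimal error, under any distribution and with a number of labels independent of $n$. Backurs et al. [2020] obtain related results, including local prediction, for Lipschitz functions.

For trees on several features, the published guarantees are weaker. Kearns and Ron [2000] assume the uniform distribution on a cube of fixed dimension and distinguish trees of size $n$ from functions far from all trees of polynomially larger size. Three other works address many Boolean features. Blanc et al. [2020] estimate the error of greedy tree learners, whose guarantees are for monotone targets and uniform inputs. Blanc et al. [2022] give a tolerant tester for uniform inputs with a quasi-polynomial slack in size. Bshouty and Haddad-Zaknoon [2021] give distribution-free testers whose query bounds are at least linear in the size. For $D\ge2$ features, we know of no earlier method that estimates the optimal risk from $o(n)$ labels for every distribution and at the given number of leaves.

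This paper gives such a method for dyadic decision trees, a standard model of adaptive partitioning [Donoho, 1997, Scott and Nowak, 2006]. Each feature has a prescribed hierarchy of splits, and the tree chooses freely at every node which feature to refine or whether to stop. We first present LOCALTREE, which defines a near-optimal tree for any bounded objective that is a mass-weighted sum over leaves, and finds the leaf of a given point by inspecting few cells. We then use it in RISKCURVE, which estimates the optimal risk for every number of regions. As a consequence, a learner can compete with very large trees while paying, beyond the cost of this estimate, only for the regions that its distribution needs.

Section 2 sets up the problem. Section 3 presents LOCALTREE, and Section 4 presents RISKCURVE and its guarantees. Section 5 gives lower bounds, and Section 6 lists open questions. The proofs are in the appendices.

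## 2 Preliminaries

**Definitions.** Let $\mathcal H$ be a finite set of functions from an input space $\mathcal X$ to a prediction space $\mathcal Z$, and let $\ell\colon\mathcal Z\times\mathcal Y\to[0,1]$ be a loss. Each input has $D$ splitting features. Feature $b$ is a string of $L_b\le L$ bits, such as the leading digits of a real value, a rank, or a path in a binary taxonomy. The features take values in $\Omega=\prod_b\{0,1\}^{L_b}$. For $A\subseteq\Omega$, we write $x\in A$ if the features of $x$ lie in $A$. The hypotheses may use any other information in $x$.

A *shape* is a vector $s$ with $0\le s_b\le L_b$. Shapes are compared coordinatewise, and there are at most $S=(L+1)^D$ of them. A *cell* of shape $s$ is obtained by fixing the first $s_b$ bits of each feature $b$. *Splitting* it along $b$ gives two halves, according to the next bit of that feature. A *tree* is obtained from $\Omega$ by repeated splits, and has depth at most $DL$.

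A *tree predictor* $g$ is a tree with a hypothesis of $\mathcal H$ at each leaf. We write $|g|$ for its number of splits, so it has $|g|+1$ regions. Listing nodes in preorder shows that

$$\#\{g: |g|\le k\}\le (D+|\mathcal H|)^{2k+1}.\tag{1}$$

For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, let $R(g)=\mathbb E[\ell(g(x),y)]$ and

$$R_n^*(\mathcal D)=\min\{R(g): g\text{ has at most } n\text{ regions}\}.$$

For $\epsilon\in(0,1)$, put $\Gamma=2D\log_2(2L)/\epsilon$. The letter $C$ denotes absolute constants, which may differ between statements.

**Learning scenario.** The learner receives a pool $P$ of $T$ examples with hidden labels and may request any of these labels. We identify $P$ with its empirical distribution. Neither the inputs nor the labels are assumed to be random. The goal is to estimate the curve $n\mapsto R^*_n(P)$, and the cost is the number of labels requested. Guarantees for an unknown distribution follow by drawing the pool from it.

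## 3 The LOCALTREE Algorithm

Fix a distribution $\mu$ on $\Omega$ and a finite set $\mathcal F$ of *reward functions*, each mapping cells to $[0,1]$. The value of a tree is

$$\mathrm{val}_f(\tau)=\sum_{B\text{ leaf of }\tau}\mu(B)f(B).$$

A *$Q$-local rule* assigns a tree $\hat\tau_f$ to every $f\in\mathcal F$ and has the following property. For each $x$ in the support of $\mu$, there is a set of at most $Q$ cells, not depending on $f$, whose rewards determine the leaf of $\hat\tau_f$ containing $x$. This is a local computation algorithm in the sense of Rubinfeld et al. [2011], with only queries counted.

**Theorem 1 (LOCALTREE).** *For every $\mu$, $\mathcal F$ and $\epsilon\in(0,1)$, there is a distribution over $\exp(\Gamma^C)$-local rules such that, for every $f\in\mathcal F$,*

$$\mathbb E\,\mathrm{val}_f(\hat\tau_f)\ \ge\ \max_\tau \mathrm{val}_f(\tau)-\epsilon.$$

Maximizing $\mathrm{val}_f$ is an optimal stopping problem with a $D$-dimensional time parameter [Mandelbaum and Vanderbei, 1981]. Sampling at every stage of its dynamic program [Kearns et al., 2002] has a cost exponential in the depth, which gives no saving when the depth is of order $\log n$. For $D=1$, Goldberg and Chen [2018] avoid this exponential cost. Theorem 1 avoids it for every fixed $D$, with arbitrary dependence between the features.

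The construction rests on one observation. After a wrong choice of split, a tree can return to an optimal plan by splitting further. This does harm only if the plan would have stopped refining some feature in the meantime, and a path stops refining each feature only once. We therefore make approximate choices and correct them at a logarithmic number of time scales.

By the minimax theorem, it suffices to construct a good rule when $f$ is drawn from a known prior $\Pi$. Fix an optimal tree $\tau_f$ for each $f$. The definitions below concern only nodes of positive mass and points in the support of $\mu$.

**Clock.** Let $X\sim\mu$, and let $s^\star$ be the shape of its leaf in $\tau_f$. For a node $A$, put $p_A(b,i)=\mathbb P(s_b^\star=i\mid X\in A)$. Let $\bar p_A(b,i)$ be the maximum of this quantity over $A$ and its ancestors. A node $A$ that splits along $b$ has *toll*

$$\frac1{DL}+\bar p_A(b,s_b(A)).$$

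The *time* of a node is the sum of the tolls of its strict ancestors. Set

$$\Theta=\frac{1+D+D\ln(L+1)}{\epsilon},\qquad d=\lceil\log_2(DL\Theta)\rceil,\qquad \Delta=\frac{\Theta}{2^{d}},\qquad \eta=\frac{\epsilon}{D\Theta(d+2)^2}.$$

The node of $x$ at *tick* $u=0,1,\dots$ is the last node on its path whose time is at most $u\Delta$. Siblings have equal times and every toll is at least $\Delta$. Thus the node at tick $u$ determines the shape of the node at tick $u+1$.

**States.** The *profile* $F$ of a node $A$ records the danger of refining too far. Let $F_b(i)$ be

$$\Delta+\mathbb P(s^\star_b<i\mid X\in A),$$

rounded up to the nearest number $\Delta(1+\eta)^j$ with $j$ an integer. For a shape $c$, put $F(c)=\sum_bF_b(c_b)$, so that $\Delta\le F(c)\le4D$.

The *state* $Z_u$ of $x$ consists of its node at tick $u$, the shape of its node at tick $u+1$, a bit indicating whether the node is a leaf, and its profile. A state $z$ has cell $A_z$, shape $s(z)$ and profile $F^z$. If $z$ is a leaf state, then

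$$F^z(c)\ge1\quad\text{whenever } c\not\le s(z).\tag{2}$$

**Windows and records.** The *windows* are $[0,2^d]$ and the intervals obtained from it by repeated halving, down to length one. A window $I=[u,v]$ has duration $\rho_I=(v-u)\Delta$. Its *stack* is the set of left endpoints of the windows containing it. These are the ticks obtained by zeroing trailing binary digits of $u$.

A *record* lists states at certain ticks, and is required to occur for some $f\in\mathcal F$ and some $x$. We use three kinds:

- the empty record;
- initial records, which list the state at tick $0$;
- *transitions* of a window $[u,v]$, which list the states on its stack and at $v$.

Deleting the last state of a nonempty record $e$ gives another record, its *parent* $e^-$. The records with a given parent and a given last tick form a *family*. We write a transition as $(\sigma,z)$, where $\sigma$ is its parent and $z$ its last state.

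Let $A_e$ and $F^e$ be the cell and profile of the last state of $e$, with $A_\emptyset=\Omega$. We say that $e$ is *at* $x$ if $x\in A_e$. We identify $e$ with the event that the points of $A_e$ have the listed states in $\tau_f$. For $x\in A_\sigma$, the members at $x$ of a family with parent $\sigma$ partition the event $\sigma$.

Let $\sigma$ be a record on the stack of $I$. Its *envelope* $c(I,\sigma)$ is a shape. If $I$ has length one, it is the next shape stored in the last state of $\sigma$. Otherwise,

$$c_b(I,\sigma)=\max\{i: F_b^{z_J}(i)\le4\rho_J\text{ for all windows } J\supseteq I\},$$

where $z_J$ is the state of $\sigma$ at the left endpoint of $J$. Appendix A shows that every transition $(\sigma,z)$ of $I$ satisfies $s(z)\le c(I,\sigma)$.

**Weights.** Let $r$, $M$ and $\xi$ be parameters, fixed in Appendix A, and let $K=r^2$. Independently for each $0\le j<K$ and each cell $A$ of positive mass, draw $m$ uniformly from $\{0,\dots,M-1\}$ and draw $x_1,\dots,x_m$ independently from $\mu(\cdot\mid A)$. We call these draws the *seeds*. Define sets of cells by

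$$N_0(A)=\{A\},\qquad N_j(x)=\bigcup_{A\ni x}N_j(A),\qquad N_{j+1}(A)=N_j(A)\cup\bigcup_{i\le m}N_j(x_i).$$

Let $\Pi(e\mid N)$ be the posterior probability of $e$ given the values of $f$ on $N$. It is taken to be zero if those values have prior probability zero. Put $\phi_j(e)=\Pi(e\mid N_{j+1}(A_e))$.

Draw $k$ uniformly from $\{0,\dots,r-1\}$. Let $\underline\phi(e)$ and $\overline\phi(e)$ be the minimum and maximum of $\phi_j(e)$ over the block $\mathcal B=\{kr,\dots,kr+r-1\}$. Define

$$\kappa(e)=(1+\eta)^{-6}\,\frac{\underline\phi(e)}{\overline\phi(e^-)}$$

if $\underline\phi(e)$ and $\overline\phi(e^-)$ are both at least $\xi$, and $\kappa(e)=0$ otherwise. For a transition $(\sigma,z)$ of $I$, put

$$\psi(\sigma,z)=\sum_y\kappa(\sigma,y)\,\kappa(\sigma,y,z).$$

The sum is over the states $y$ at the midpoint of $I$ for which $(\sigma,y,z)$ is a record. If $I$ has length one, put $\psi=0$.

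**Algorithm 1: LOCALTREE on input $x$.** Choose an initial record $z_0$ with probability $\kappa(z_0)$, call RUN$([0,2^d],z_0)$, and stop. If no record is chosen, or if these weights sum to more than one, stop immediately.

The procedure RUN$(I,\sigma)$ returns a state or the failure symbol $\bot$.

1. If $I$ has halves $I_0$ and $I_1$, set $y\leftarrow$ RUN$(I_0,\sigma)$. If $y\ne\bot$, set $z\leftarrow$ RUN$(I_1,(\sigma,y))$. If also $z\neq\bot$, return $z$ with probability $\min\{1,\kappa(\sigma,z)/\psi(\sigma,z)\}$.
2. *(Repair.)* If nothing has been returned, read the bits of $x$ up to shape $c(I,\sigma)$. This determines the transitions $(\sigma,z)$ of $I$ at $x$. If their weights $\kappa$ sum to more than one, return $\bot$. Otherwise return each such $z$ with probability
$$\frac{(\kappa(\sigma,z)-\psi(\sigma,z))_+}{1-\sum_{z'}\min\{\kappa(\sigma,z'),\psi(\sigma,z')\}},$$
and return $\bot$ with the remaining probability. The sum is over the same transitions, and $0/0=0$.

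Once all random draws are fixed, each decision depends on $x$ only through the bits already read. Interpreting each new bit as a split therefore defines a tree $\hat\tau_f$. The computation uses only weights of records at $x$, so it depends on $f$ only through $N_K(x)$.

## 4 Choosing the Number of Regions

### 4.1 The RISKCURVE Algorithm

Let $\mu$ now be the distribution of the features in the pool, which is known without labels. For a tree predictor $g$ rooted at a cell $A$, put $\mathrm{err}_A(g)=\mathbb E[\ell(g(x),y)1_{x\in A}]$. As in cost-complexity pruning [Breiman et al., 1984], charge a price $\lambda>0$ per split and define

$$V_\lambda(A)=\min_g\ \mathrm{err}_A(g)+\lambda|g|\ \in[0,\mu(A)].$$

**Lemma 2.** *For every cell $A$ and every $\lambda>0$, one batch of $\exp(\Gamma^C)\ln(2|\mathcal H|)$ labels suffices to estimate $V_\lambda(A)$ to within $\epsilon\mu(A)$, with probability at least $2/3$.*

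*There is also a randomized tree predictor on $A$ whose penalized error is at most $V_\lambda(A)+\epsilon\mu(A)$ with probability at least $2/3$, and whose prediction at any given pool point can be computed from that many labels.*

The values $V_\lambda(\Omega)$ give only the convex envelope of the risk curve. To recover the curve itself, we enumerate the top of the tree. Call a cell *large* if its mass exceeds $\epsilon$, and *small* otherwise. A *trunk* is a tree that splits only large cells. Let $\mathcal L$ consist of the prices $1,(1+\epsilon)^{-1},(1+\epsilon)^{-2},\dots$, down to the first one that is at most $\epsilon2^{-DL}$. For $n\le 2^{DL}$ and a trunk $\tau$ with $|\tau|<n$, put

$$\Phi_n(\tau)=\sum_{B\text{ large leaf}}V_1(B)+\max_{\lambda\in\mathcal L}\Big[\sum_{B\text{ small leaf}}V_\lambda(B)-\lambda\,(n-1-|\tau|)\Big].\tag{3}$$

**Algorithm 2: RISKCURVE.**

1. For every $\lambda\in\mathcal L$, and every $A$ that is $\Omega$ or a half of a large cell, estimate $V_\lambda(A)$ by a median of independent applications of Lemma 2.
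2. Substitute the estimates in (3), and let $\hat R_n$ be the minimum over trunks with $|\tau|<n$. For $n>2^{DL}$, use the value at $2^{DL}$.

### 4.2 Theoretical Analysis

**Theorem 3 (RISKCURVE).** *For every pool $P$ and all $\epsilon,\delta\in(0,1)$, RISKCURVE run at accuracy $\epsilon/3$ requests a single batch of at most*

$$q=\exp(\Gamma^C)\,\ln(2|\mathcal H|)\,\ln(2/\delta)$$

*labels. With probability at least $1-\delta$,*

$$|\hat R_n-R_n^*(P)|\le\epsilon\qquad\text{for all } n\ge1.$$

For an unknown distribution, the pool need only be as large as the usual sample for passive learning.

**Corollary 4.** *Fix $n$, and draw an unlabeled pool of size $O\big(\epsilon^{-2}(n\ln(D+|\mathcal H|)+\ln(2/\delta))\big)$ from any distribution $\mathcal D$. With $q$ as in Theorem 3, each of the following can be achieved with probability at least $1-\delta$.*

*(a) From $q$ labels, estimate $R_k^*(\mathcal D)$ to within $\epsilon$ for all $k\le n$.*

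*(b) Let $n_\epsilon$ be the least $k$ with $R_k^*(\mathcal D)\le R_n^*(\mathcal D)+\epsilon/2$. Without knowing $n_\epsilon$, halt and return a tree predictor with at most $n_\epsilon$ regions and risk at most $R_n^*(\mathcal D)+\epsilon$, after requesting*

$$q+O\big(\epsilon^{-2}(n_\epsilon\ln(D+|\mathcal H|)+\ln(2/\delta))\big)\ \text{ labels}.$$

Trees with arbitrary thresholds, such as those grown by ARBAL, are covered with a slack in size. For a pool of $T\ge2$ points with splitting features in $\mathbb R^D$, let $R_n^{\rm ax}$ be the least pool risk of an axis-parallel tree predictor with at most $n$ leaves, of any depth and with any thresholds.

**Corollary 5.** *Encode each feature by its rank, using $L=\lceil\log_2T\rceil$ bits. With probability at least $1-\delta$, the output of Theorem 3 satisfies, for all $n$ and $n'=(2L)^Dn$,*

$$R^{\rm ax}_{n'}-\epsilon\ \le\ \hat R_{n'}\ \le\ R^{\rm ax}_n+\epsilon.$$

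### 4.3 Discussion

The bound $q$ depends on neither $n$ nor $T$, except through the precision $L$ one chooses. Suppose $D$, $\epsilon$ and $\delta$ are fixed and $L=O(\log n)$. Then

$$q=\exp\big((\log\log n)^{O(1)}\big)\ln(2|\mathcal H|).$$

The factor depending on $n$ remains $n^{o(1)}$ even if $D$ and $1/\epsilon$ grow as a sufficiently small power of $\log n$. In contrast, learning requires $\Omega(n)$ labels when $n$ regions of equal mass carry independent labels.

No disagreement coefficient, noise condition or independence assumption enters the guarantees. Corollary 4(b) provides a stopping rule that a test of single splits cannot provide: the learner stops with the assurance that no dyadic tree of up to $n$ regions is better by more than $\epsilon$.

These are information-theoretic results. The constant $C$ is large, and the rule of Theorem 1 comes from a minimax argument. We make no claim of computational efficiency.

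## 5 Lower Bounds

On the line, the number of labels can be independent of $n$ [Blum and Hu, 2018]. This fails with two features, and it fails by a polynomial factor if splits may be oblique.

**Theorem 6.** *Take the zero-one loss, and let $\mathcal H$ consist of the two constant classifiers. The following bounds hold, on suitable pools, for adaptive algorithms that succeed with probability at least $2/3$.*

*(a) Let $D\ge2$, $L\ge CD\ln(2L)$ and $n=2^L$. Distinguishing $R_n^*=0$ from $R_n^*\ge1/4$ requires at least*

$$\frac12\Big(\frac{L}{CD\ln(2L)}\Big)^{(D-1)/2}\ \text{ labels}.$$

*(b) Allow splits along arbitrary lines in the plane, and fix $a\ge0$. For infinitely many $n$, it takes $\Omega\big(\sqrt{n/\ln^{a+1}n}\big)$ labels to distinguish a pool fitted exactly with $n$ leaves from one on which every tree with at most $n\ln^an$ leaves has risk at least $1/4$. The constant depends on $a$.*

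For fixed $\epsilon<1/8$, $D\ge2$ and large $L\ge D^2$, Theorems 3 and 6 place the logarithm of the label complexity between $\Omega(D\log L)$ and $(D\log L)^{O(1)}$. Part (b) shows that Corollary 5 has no analogue for oblique trees.

## 6 Conclusion

For dyadic partitions on a fixed number of features, the whole trade-off between risk and number of regions can be measured at a small fraction of the labeling cost of learning. This holds for every distribution, finite hypothesis set and bounded loss.

Three questions remain open. Is the label complexity polynomial in $L^D$ and $1/\epsilon$? Can the estimate be computed in time comparable to its number of labels, given the cell masses? Can the slack in Corollary 5 be removed for every distribution?

## A Proofs for LOCALTREE

We assume $\epsilon\le1/10$ and prove an expected loss of $O(\epsilon)$. Rescaling $\epsilon$ then gives Theorem 1. The reward $f\sim\Pi$, the seeds, the block index $k$ and the point $X\sim\mu$ are independent.

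### A.1 Three preliminary lemmas

**Lemma 7.** *Fix $f$, and let $Z_u$ be the states of $X$.*

*(a) $Z_{2^d}$ is a leaf state with probability at least $1-\epsilon$.*

*(b) For $u<v$ and every $b$, we have $F_b^{Z_u}(s_b(Z_v))\le4(v-u)\Delta$.*

*(c) For $u\le v$ and every shape $c$, we have $\mathbb E[F^{Z_v}(c)\mid Z_u]\le(1+\eta)F^{Z_u}(c)$.*

*Proof.* (a) Along the path of $X$, $p_A(b,i)$ is a martingale in $[0,1]$ starting at $p=\mathbb P(s_b^\star=i)$. By Doob's inequality its maximum exceeds $t$ with probability at most $p/t$, so the maximum has mean at most $p+p\ln(1/p)$. Summing over $i$ gives at most $1+\ln(L+1)$. A path has at most $DL$ splits and uses each pair $(b,i)$ at most once. Hence the expected time of the leaf is at most $\epsilon\Theta$, and Markov's inequality applies.

(b) Let $A$ and $A'$ be the nodes at ticks $u$ and $v$. Then

$$\mathbb P(s_b^\star<s_b(A')\mid X\in A)=\sum_{s_b(A)\le i<s_b(A')}p_A(b,i).$$

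Each index $i$ corresponds to a distinct split on the path from $A$ to $A'$. If that split is made at $A$ itself, then $p_A(b,i)=0$. Otherwise its toll is at least $p_A(b,i)$. The children of $A$ have time greater than $u\Delta$, so the tolls after the first sum to at most $(v-u)\Delta$. Adding $\Delta$ and rounding proves the claim.

(c) The profile before rounding is a martingale, and rounding increases it by a factor of at most $1+\eta$. ∎

Since records occur in actual trees, part (b) and the definition of envelopes give three facts.

- **(E1)** Every transition $(\sigma,z)$ of $I$ has $s(z)\le c(I,\sigma)$, with equality if $I$ has length one.
- **(E2)** If $I'\subseteq I$ and $\sigma'$ extends or equals $\sigma$, then $c(I',\sigma')\le c(I,\sigma)$.
- **(E3)** If $I$ has length greater than one, then $F^\sigma(c(I,\sigma))\le4D\rho_I$.

Part (a) of the next lemma is the pinning argument of Montanari [2008] and Raghavendra and Tan [2012]. We write $\Pi(Y\mid N)$ for the posterior mean of a function $Y$ of $f$.

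**Lemma 8.** *Fix $j<K$ and a cell $A$ of positive mass. Put $G=N_{j+1}(A)$, and in this lemma let $X\sim\mu(\cdot\mid A)$.*

*(a) For $Y(f)\in[0,1]$,*
$$\mathbb E\big(\Pi(Y\mid G\cup N_j(X))-\Pi(Y\mid G)\big)^2\le1/M.$$
*The same holds with $G\cup N_j(x)$ in place of $G$, for any fixed $x$.*

*(b) For functions $Y_x(f)\in[0,1]$, put $g(x)=\Pi(Y_x\mid G\cup N_j(x))$. Let $\bar g$ and $\bar Y$ be the averages of $g(x)$ and $Y_x$ under $\mu(\cdot\mid A)$. Then*
$$\mathbb E\big(\bar g-\Pi(\bar Y\mid G)\big)^2\le2/\sqrt M.$$

*Proof.* (a) Fix the seeds of the levels below $j$. Reveal $f$ on $N_j(A)$, and on $N_j(x)$ if that set is included. Then reveal it on $N_j(x_1),N_j(x_2),\dots$ in turn. The posterior means form a martingale in $[0,1]$, so their expected squared increments sum to at most one. The point $X$ plays the role of $x_{m+1}$, and $m$ is uniform on $M$ values.

(b) Put $y=\Pi(\bar Y\mid G)$, and let $X'$ be an independent copy of $X$. Since $\Pi(\bar g\mid G)=y$, we have $\mathbb E[y(g(X')-y)]=0$, and

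$$\mathbb E(\bar g-y)^2=\mathbb E[g(X)(g(X')-y)].$$

By (a), replacing $g(X)$ with $\Pi(Y_X\mid G\cup N_j(X)\cup N_j(X'))$ changes this by at most $M^{-1/2}$. The factor $g(X')-y$ does not involve $X$, and depends on $f$ only through $G\cup N_j(X')$. The new expectation therefore equals

$$\mathbb E[\bar Y(g(X')-y)]=\mathbb E\big[\Pi(\bar Y\mid G\cup N_j(X'))\,(g(X')-y)\big].$$

By (a) again, this is within $M^{-1/2}$ of $\mathbb E[y(g(X')-y)]=0$. ∎

For a sequence $(Y_i)$ in $[0,1]$, call a pair $i<i'$ a *jump* if the larger of $Y_i,Y_{i'}$ is at least $\xi/2$ and exceeds $1+\eta$ times the smaller. Jumps are *disjoint* if the open intervals $(i,i')$ are disjoint.

**Lemma 9.** *For $\xi,\zeta\in(0,1/2)$, there is an integer $U=O\big(\eta^{-2}\ln^2(1/(\eta\xi\zeta))\big)$ such that any martingale in $[0,1]$ has at most $U$ disjoint jumps, with probability at least $1-\zeta$.*

*Proof.* Put $\beta=\sqrt{1+\eta}$ and $t_h=\beta^h\xi/4$ for $h\ge0$. Every jump crosses one of the intervals $[t_h,t_{h+1}]\subseteq[0,1]$, of which there are $H=O(\eta^{-1}\ln(1/\xi))$. Each time the martingale is at most $t_h$, its conditional probability of later reaching $t_{h+1}$ is at most $1/\beta$. So $a$ or more upcrossings have probability at most $\beta^{-a}$ [Dubins, 1962]. Take $a=\lceil\ln(H/\zeta)/\ln\beta\rceil$ and apply a union bound. An interval with fewer than $a$ upcrossings has at most $2a$ disjoint crossings, so $U=2aH$ suffices. ∎

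### A.2 Properties of the weights

**Parameters.** Let $\Lambda$ be an integer upper bound on the number of records at any point, the number of windows, $S$, $4D$, $d+2$, $1/\Delta$ and $1/\eta$.

Each $F_b$ is nondecreasing and takes values in a fixed set of size $O(\eta^{-1}\ln(2/\Delta))$. It is specified by that many breakpoints, so there are $\exp(\Gamma^{O(1)})$ profiles. A point lies in at most $S$ cells, and a record has at most $d+2$ states. We may thus take $\ln\Lambda\le\Gamma^{O(1)}$. With $U$ from Lemma 9, set

$$\xi=\Lambda^{-5},\qquad \zeta=\Lambda^{-20},\qquad r=\lceil4U/\eta\rceil,\qquad K=r^2,\qquad M=K^2\zeta^{-4}.$$

Then

$$|N_K(x)|\le S(MS)^K\le\exp(\Gamma^{O(1)}).\tag{4}$$

For a point $x$, a record $e$ at $x$ and a cell $A\ni x$, put

$$\pi_j(e)=\Pi(e\mid N_j(x)),\qquad \pi_j^A(e)=\Pi(e\mid N_j(x)\cup N_{j+1}(A)).$$

The conditioning sets are nested. Given $x$ and the seeds, the sequence

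$$\pi_0(e),\ \pi_0^A(e),\ \pi_1(e),\ \pi_1^A(e),\ \dots,\ \pi_K(e)\tag{5}$$

is therefore a martingale.

Call $x$ *calm* if, for every record $e$ at $x$:

- (i) for each $A\ni x$, the sequence (5) has at most $U$ disjoint jumps;
- (ii) $|\pi_j^{A_e}(e)-\phi_j(e)|\le\zeta$ for all $j<K$.

Call a nonempty record $\sigma$ *sound* if:

- (iii) the points that are not calm have conditional mass at most $\sqrt\zeta$ in $A_\sigma$;
- (iv) for every family with parent $\sigma$, every shape $c$ and every $j<K$,
$$\mathbb E_{x\sim\mu(\cdot\mid A_\sigma)}\sum_{e\text{ at }x}\pi_j^{A_\sigma}(e)F^e(c)\le(1+\eta)\phi_j(\sigma)F^\sigma(c)+\sqrt\zeta,$$
where the sum is over that family.

Call $x$ *good* if it is calm and all nonempty records at $x$ are sound. None of these notions depends on $k$.

**Lemma 10.** $\mathbb P(X\text{ is not good})=O(\Lambda^{-7})$.

*Proof.* By Lemma 9, (i) fails with probability at most $\Lambda^2\zeta$. By Lemma 8(a) and $\sum_e\mu(A_e)\le\Lambda$, (ii) fails with probability at most $\Lambda K/(M\zeta^2)$. Thus $X$ is not calm with probability at most $2\Lambda^2\zeta$. Markov's inequality, applied to the cell of $X$ of each shape, bounds the failure probability of (iii) by $2\Lambda^3\sqrt\zeta$.

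For (iv), let $v$ be the last tick of the family, and apply Lemma 8(b) to

$$Y_x=1_\sigma\,F^{Z_v(x)}(c)/(4D).$$

Lemma 7(c) gives $4D\bar Y\le(1+\eta)1_\sigma F^\sigma(c)$. Each instance of (iv) therefore fails with probability at most $2\Lambda^2/(\zeta\sqrt M)$. There are at most $\Lambda^3K$ instances at $X$, for a total of $2\Lambda^5\zeta$. ∎

**Lemma 11.** *Consider a family with parent $\sigma$.*

*(a) If $x$ is calm, then $\sum_{e\text{ at }x}\kappa(e)\le1$.*

*(b) If $\sigma$ is sound, then $\sum_e\mu(A_e)\kappa(e)F^e(c)\le\mu(A_\sigma)F^\sigma(c)$ for every shape $c$.*

*Proof.* Restrict attention to records with $\kappa(e)>0$, so that $\underline\phi(e)\ge\xi$ and $\overline\phi(\sigma)\ge\xi$. Let $x$ be calm and let $e$ be at $x$. For $j\in\mathcal B$, condition (ii) gives

$$\pi_j^{A_e}(e)\ge\underline\phi(e)/(1+\eta),\qquad \pi_j^{A_\sigma}(\sigma)\le(1+\eta)\overline\phi(\sigma).$$

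By (i), for any fixed record and cell $A$, the pair $(\pi_j,\pi_j^A)$ is a jump for at most $U$ values of $j$. Hence, among the indices $j\in\mathcal B$,

$$\underline\phi(e)\le(1+\eta)^2\pi_j(e)\quad\text{for all but } U,\tag{6}$$

$$\underline\phi(e)\le(1+\eta)^3\pi_j^{A_\sigma}(e)\quad\text{for all but } 2U,\tag{7}$$

$$\pi_j(\sigma)\le(1+\eta)^2\overline\phi(\sigma)\quad\text{for all but } U.\tag{8}$$

(a) Sum the inequality $\sum_{e\text{ at }x}\pi_j(e)\le\pi_j(\sigma)$ over the indices satisfying (8). Each $e$ satisfies (6) for at least $r-2U$ of them. Since $r/(r-2U)\le1+\eta$, we obtain $\sum_e\underline\phi(e)\le(1+\eta)^5\overline\phi(\sigma)$.

(b) At calm points, (7) gives

$$\underline\phi(e)\le(1+\eta)^4\,\frac1r\sum_{j\in\mathcal B}\pi_j^{A_\sigma}(e).$$

Use (iv) for these points and (iii) for the others. This yields

$$\mathbb E_{x\sim\mu(\cdot\mid A_\sigma)}\sum_{e\text{ at }x}\underline\phi(e)F^e(c)\le(1+\eta)^5\overline\phi(\sigma)F^\sigma(c)+2\Lambda^2\sqrt\zeta.$$

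The last term is at most $\eta\xi\Delta\le\eta\overline\phi(\sigma)F^\sigma(c)$. The right side is thus at most $(1+\eta)^6\overline\phi(\sigma)F^\sigma(c)$. ∎

Define $w(\emptyset)=1$ and $w(e)=w(e^-)\kappa(e)$. By induction, $w(e)\le\underline\phi(e)$. Hence

$$\mathbb E\,w(e)\le\Pi(e).\tag{9}$$

Write $\pi=\pi_{kr+r}$. Call a record at $x$ *stable* if it and each of its ancestors, denoted $e'$, satisfy

$$\pi(e')\ge2\xi,\qquad (1+\eta)^{-2}\pi(e')\le\phi_j(e')\le(1+\eta)^2\pi(e')\quad\text{for all } j\in\mathcal B.$$

A nonempty stable record has $\kappa(e)\ge(1+\eta)^{-10}\pi(e)/\pi(e^-)$. With $\eta'=10(d+2)\eta$, multiplying along its ancestors gives

$$w(e)\ge(1-\eta')\pi(e)\qquad\text{for stable } e.\tag{10}$$

Fix the list of ticks of some record, and let $e^*$ be the true record of $X$ in $\tau_f$ on that list. Suppose $G(e)$ depends on $f$ only through $N_{kr+r}(X)$. Stability and $f(A_e)$ both have this property. By the definition of a posterior,

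$$\mathbb E\sum_{e\text{ at }X}\pi(e)G(e)=\mathbb E\,G(e^*),\tag{11}$$

where the sum is over records on that list.

**Lemma 12.** *If $W\in[0,4D]$ is a function of $f$ and $X$ only, then*

$$\mathbb E[W\,1_{e^*\text{ not stable}}]\le\eta'\,\mathbb E W+O(\Lambda^{-2}).$$

*Proof.* Let $e'$ be $e^*$ or one of its nonempty ancestors. There are at most $d+2$ of these. By (11), $\mathbb P(\pi(e')<2\xi)\le2\xi\Lambda$. These events and the event that $X$ is not calm together contribute $O(\Lambda^{-2})$.

Outside them, (ii) shows that $e'$ can violate the stability condition only if its sequence (5), with $A=A_{e'}$, has a jump between $\pi_{kr}$ and $\pi_{kr+r}$. Fix $f$, the seeds and a calm $X$. This fixes $W$ and $e'$, and by (i) at most $U$ of the $r$ values of $k$ give such a jump. The remaining contribution is at most $(d+2)(U/r)\,\mathbb EW\le\eta'\,\mathbb EW$. ∎

### A.3 Proof of Theorem 1

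**The law of RUN.** Fix $f$, the seeds, $k$ and a good point $x$. We claim that RUN$(I,\sigma)$ returns each state $z$ with $(\sigma,z)$ at $x$ with probability exactly $\kappa(\sigma,z)$. By induction, step 1 produces $z$ with probability $\psi(\sigma,z)$, and so returns it with probability $\min\{\kappa,\psi\}$. By Lemma 11(a), the weights in step 2 sum to at most one, so the repair adds $(\kappa-\psi)_+$. This proves the claim. It follows that the call RUN$(I,\sigma)$ is made with probability $w(\sigma)$.

Let $\mathcal E$ be the event that $X$ is good and the outermost call returns a leaf state $z^*$. On $\mathcal E$, the algorithm has read at least the bits defining $A_{z^*}$. Let $\mathcal O\subseteq\mathcal E$ be the event that it has read more. Then

$$\mathbb E\,\mathrm{val}_f(\hat\tau_f)\ge\mathbb E[1_{\mathcal E}f(A_{z^*})]-\mathbb P(\mathcal O).\tag{12}$$

**The reward.** The first term on the right is

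$$\mathbb E\Big[1_{X\text{ good}}\sum_e w(e)f(A_e)\Big],$$

where the sum is over the transitions of $[0,2^d]$ at $X$ that end in a leaf state. Keep the stable ones and apply (10). The resulting sum is at most one, so Lemma 10 allows us to drop the indicator. Then (11), Lemma 12 and Lemma 7(a) give

$$\mathbb E[1_{\mathcal E}f(A_{z^*})]\ge\mathbb E\,\mathrm{val}_f(\tau_f)-O(\epsilon).\tag{13}$$

**Which repairs do harm.** Work on $\mathcal E$. Say that a call is *retained* if every call strictly enclosing it returns in step 1. A retained call returns a state whose cell contains $A_{z^*}$.

Bits are read only in repairs. Every repair takes place within a retained call that itself ends in a repair, and by (E2) its envelope is at most the envelope of that call. By (E1), a retained call on a window of length one has envelope at most $s(z^*)$. Therefore, on $\mathcal O$, some retained call $(I,\sigma)$ on a longer window ends in a repair and has $c(I,\sigma)\not\le s(z^*)$. By (2), $F^{z^*}(c(I,\sigma))\ge1$.

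Fix such a window $I=[u,v]$ and a transition $(\sigma,z)$, and write $c=c(I,\sigma)$. At a good point of $A_z$, the call is made and returns $z$ by a repair with probability $w(\sigma)(\kappa(\sigma,z)-\psi(\sigma,z))_+$.

Suppose the call is retained. The right siblings of $I$ and of its ancestors cover $[v,2^d]$, and are then called in order. Each starts from the state returned just before it. They return states $z_1,\dots,z_h=z^*$, where $z^*=z$ if $h=0$. The conditional probability of any given sequence is at most the product of the corresponding weights $\kappa$. At a good point, all records from which these calls start are sound.

Multiply this product by $\mu(A_{z_h})F^{z_h}(c)$, and sum over all sequences whose starting records are sound. Applying Lemma 11(b) successively to $z_h,z_{h-1},\dots,z_1$ bounds the sum by $\mu(A_z)F^z(c)$. Consequently $\mathbb P(\mathcal O)\le\sum_IH_I$, where $I$ ranges over windows of length greater than one and

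$$H_I=\mathbb E\sum_{(\sigma,z)\text{ at }X}w(\sigma)\big(\kappa(\sigma,z)-\psi(\sigma,z)\big)_+F^z(c(I,\sigma)).$$

**The cost of one window.** Put $W(\sigma,z)=F^z(c(I,\sigma))$, and let $W^*$ be its value at the true transition of $X$. By Lemma 7(c) and (E3), $\mathbb EW^*\le8D\rho_I$. We have

$$w(\sigma)(\kappa-\psi)_+=w(\sigma,z)-\min\Big\{w(\sigma,z),\ \sum_yw(\sigma,y,z)\Big\}.$$

By (9), the first term contributes at most $\mathbb EW^*$ to $H_I$. Since $\sum_y\pi(\sigma,y,z)=\pi(\sigma,z)$, inequality (10) shows that the minimum is at least

$$(1-\eta')\sum_y\pi(\sigma,y,z)\,1\{(\sigma,z)\text{ and }(\sigma,y,z)\text{ are stable}\}.$$

By (11) and two applications of Lemma 12, the minimum contributes at least $(1-3\eta')\mathbb EW^*-O(\Lambda^{-2})$. Thus

$$H_I\le24\eta'D\rho_I+O(\Lambda^{-2}).$$

The durations of the windows of any one length sum to $\Theta$, so

$$\mathbb P(\mathcal O)\le24\eta'D\Theta d+O(1/\Lambda)=O(\epsilon).$$

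**Removing the prior.** Together with (12) and (13), this shows that Algorithm 1 loses $O(\epsilon)$ in expectation under $\Pi$. Some value of its random draws does as well. By (4), this gives a deterministic $\exp(\Gamma^{O(1)})$-local rule, with a locality bound that does not depend on $\Pi$. There are finitely many deterministic rules and finitely many reward functions. Von Neumann's minimax theorem therefore gives one distribution over such rules that loses $O(\epsilon)$ for every $f$. ∎

## B Proofs for RISKCURVE

*Proof of Lemma 2.* We may assume $\mu(A)>0$. Conditioning on $A$ shortens the features and replaces $\lambda$ by $\lambda/\mu(A)$, so it suffices to treat $A=\Omega$.

Put $k_0=\lceil2D^2LS/\epsilon\rceil$. Call a cell *heavy* if its mass exceeds $\lambda k_0$. Call it *eligible* if it is $\Omega$ or a half of a heavy cell. Cells of one shape are disjoint, so there are at most $2DS/(\lambda k_0)$ eligible cells other than $\Omega$. For an eligible cell of positive mass, define

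$$f(B)=1-\min_{|g|\le k_0}\frac{\mathrm{err}_B(g)+\lambda|g|}{\mu(B)}\in[0,1].$$

Set $f=0$ on all other cells. We claim that

$$V_\lambda(\Omega)-\epsilon\le1-\max_\tau\mathrm{val}_f(\tau)\le V_\lambda(\Omega).\tag{14}$$

For the right inequality, truncate an optimal predictor at the first node of each path that is not heavy. All resulting leaves are eligible. By optimality, a subtree removed at $B$ has at most $\mu(B)/\lambda\le k_0$ splits, so it is a candidate in the definition of $f(B)$.

For the left inequality, take any tree $\tau$ and keep only the splits on paths to its eligible leaves. They number at most $2D^2LS/(\lambda k_0)\le\epsilon/\lambda$. Attach the minimizing predictors at the eligible leaves, and use one fixed hypothesis elsewhere. The result has penalized error at most $1-\mathrm{val}_f(\tau)+\epsilon$.

Next, assign to each eligible cell of positive mass a sample of

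$$t=O\big(\epsilon^{-2}(k_0\ln(D+|\mathcal H|)+DL)\big)$$

pool points, drawn uniformly from that cell. Their labels will be requested only for the cells that are used. There are at most $2^{D(L+1)}$ cells. By (1) and Hoeffding's inequality, with probability at least $0.9$ these samples estimate $\mathrm{err}_B(g)/\mu(B)$ to within $\epsilon$ for all such $B$ and all $|g|\le k_0$.

Let $\hat f$ be the resulting estimate of $f$, rounded down to a multiple of $\epsilon$. On this event, $\|\hat f-f\|_\infty\le2\epsilon$. Apply Theorem 1 with $\mathcal F$ the set of all reward functions whose values are multiples of $\epsilon$. By Markov's inequality, with probability at least $0.9$ the tree $\hat\tau_{\hat f}$ is within $10\epsilon$ of optimal for $\hat f$. Averaging the rewards of the leaves of $O(\epsilon^{-2})$ random pool points estimates its value to within $\epsilon$, with probability at least $0.9$. By (14), this estimates $V_\lambda(\Omega)$ to within $O(\epsilon)$.

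Each point requires $\hat f$ on at most $\exp(\Gamma^C)+S$ cells, at $t$ labels per cell. These cells are chosen independently of all labels, so one batch suffices.

For the second assertion, apply the construction in the left inequality of (14) to $\hat\tau_{\hat f}$, with empirical minimizers at its eligible leaves. Its penalized error is within $O(\epsilon)$ of optimal. Its prediction at $x$ depends only on the leaf of $x$ and on the sample of that leaf. Rescaling $\epsilon$ completes the proof. ∎

*Proof of Theorem 3.* Consider accuracy parameter $\epsilon$. No tree has more than $2^{DL}$ leaves, so assume $n\le2^{DL}$. Fix a trunk $\tau$ with $k=n-1-|\tau|\ge0$. Let $\Psi(\tau)$ be the least risk of a predictor obtained from $\tau$ by at most $k$ further splits, all inside its small leaves. Every predictor with at most $n$ regions arises this way, so $R_n^*(P)=\min_\tau\Psi(\tau)$. We show that

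$$\Phi_n(\tau)\le\Psi(\tau)\le\Phi_n(\tau)+2\epsilon.\tag{15}$$

At price one, no split is useful. Thus the large leaves contribute $\sum V_1(B)$ to both quantities, and the first inequality is weak duality. The second is a one-constraint version of the Shapley–Folkman argument, which we give in full.

For each small leaf $B$ and $\lambda\in\mathcal L$, choose a minimizer $g_B^\lambda$, taking one without splits at $\lambda=1$. Suppose first that these minimizers use at most $k$ splits in total at every price. The smallest price then gives $\Psi(\tau)\le\Phi_n(\tau)+\lambda k\le\Phi_n(\tau)+\epsilon$.

Otherwise there are consecutive prices $\lambda$ and $\lambda'=\lambda/(1+\epsilon)$ whose totals are at most $k$ and more than $k$, respectively. Change $g_B^\lambda$ to $g_B^{\lambda'}$, one leaf at a time, until the total first exceeds $k$. Each predictor $g_B$ in this collection satisfies

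$$\mathrm{err}_B(g_B)+\lambda'|g_B|\le V_\lambda(B)\le V_{\lambda'}(B)+\epsilon\mu(B).$$

Their errors therefore sum to at most $\sum_BV_{\lambda'}(B)-\lambda'k+\epsilon$. Undoing the last change restores the budget. It adds at most $\epsilon$ to the error, since that leaf is small. This proves (15).

RISKCURVE estimates at most $(1+2DS/\epsilon)|\mathcal L|\le\exp(\Gamma^{O(1)})$ values. Medians of $\Gamma^{O(1)}\ln(2/\delta)$ repetitions make all of them accurate to $\epsilon\mu(A)$, with probability at least $1-\delta$. The leaves of a trunk have total mass one, so every $\Phi_n(\tau)$ is then estimated to within $\epsilon$. By (15), $|\hat R_n-R_n^*(P)|\le3\epsilon$ for all $n$. ∎

*Proof of Corollary 4.* By (1) and Hoeffding's inequality, with probability at least $1-\delta/3$ the pool risks of all predictors with at most $n$ regions are within $\epsilon/32$ of their true risks. Theorem 3, at accuracy $\epsilon/32$, then estimates each $R_k^*(\mathcal D)$ with $k\le n$ to within $\epsilon/16$. This proves (a).

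For (b), let $\hat k$ be the least $k$ with $\hat R_k\le\hat R_n+5\epsilon/8$. Then $\hat k\le n_\epsilon$ and $R^*_{\hat k}(\mathcal D)\le R_n^*(\mathcal D)+3\epsilon/4$. Label $O(\epsilon^{-2}(\hat k\ln(D+|\mathcal H|)+\ln(2/\delta)))$ fresh random points of the pool, and minimize the empirical risk over predictors with at most $\hat k$ regions. With probability at least $1-\delta/3$, the result is within $\epsilon/8$ of $R^*_{\hat k}(P)$ on the pool. Its true risk is then at most $R^*_{\hat k}(\mathcal D)+\epsilon/4$. ∎

*Proof of Corollary 5.* Give equal feature values equal ranks. A dyadic split is a threshold split, so $R^{\rm ax}_{n'}\le R^*_{n'}(P)$.

Conversely, each interval of ranks is the disjoint union of at most $2L$ maximal dyadic intervals. Taking products partitions any box into at most $(2L)^D$ cells. When a box is cut at a threshold in feature $b$, the partitions of its two children refine its own partition, and do so only in feature $b$. Such a refinement can be carried out by dyadic splits. By induction over its cuts, a threshold tree with $n$ leaves is refined by a dyadic tree with at most $n'$ leaves. Hence $R^*_{n'}(P)\le R_n^{\rm ax}$, and Theorem 3 applies. ∎

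## C Proofs of the Lower Bounds

The following is the birthday argument used for passive testing by Kearns and Ron [2000] and Balcan et al. [2012]. Hiding the partition makes it apply to adaptive queries.

**Lemma 13.** *Consider a pool of $T$ points and a random partition under which any two of them share a region with probability at most $p$. Let $\mathcal G$ be a set of at most $e^{T/8}/20$ binary labelings. Suppose an algorithm, with probability at least $2/3$ in each case, accepts every labeling constant on the regions of one of these partitions, and rejects every labeling at normalized distance at least $1/4$ from $\mathcal G$. Then it requests at least $(2p)^{-1/2}$ labels in the worst case.*

*Proof.* Compare two distributions. In the first, draw the partition and give each region an independent uniform sign. In the second, give each point an independent uniform sign. By Hoeffding's inequality, the second labeling is at distance at least $1/4$ from $\mathcal G$ with probability at least $19/20$. The acceptance probabilities must therefore differ by more than $1/4$.

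Fix the algorithm's random bits, and suppose it makes at most $q$ requests. For a fixed partition, a transcript whose points lie in distinct regions has the same probability under both distributions. Under the second distribution, the requested points are independent of the partition. Two of them thus share a region with probability at most $q^2p/2$. This bounds the total variation distance between the transcripts, so $q^2p/2\ge1/4$. ∎

*Proof of Theorem 6.* (a) Let every feature have $L$ bits. Put

$$t=\lceil40\ln(D+2)\rceil,\qquad T=tn,\qquad h=\lceil\log_2(tS)\rceil.$$

For a suitable $C$, we have $h+D\le CD\ln(2L)\le L$. Write $|s|=\sum_bs_b$.

Choose $T$ points greedily so that no two share a cell with $|s|=L+h$. This is possible because each chosen point excludes at most a fraction $S2^{-L-h}\le1/T$ of $\Omega$.

Draw a shape $s$ uniformly among those with $|s|=L$. Its cells are the leaves of a tree with $n$ regions. For two pool points, let $m_b$ be the length of their common prefix in feature $b$, so that $|m|<L+h$. They share a region exactly when $s\le m$. In that case $m-s$ is a nonnegative integer vector with the fixed sum $|m|-L<h$. We can therefore take

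$$p=\binom{h+D-1}{D-1}\Big/\binom{L+D-1}{D-1}\le\Big(\frac{h+D}{L}\Big)^{D-1}.$$

By (1), predictors with at most $n$ regions produce at most $(D+2)^{2n}\le e^{T/8}/20$ labelings. Lemma 13 applies.

(b) Take the pool $\{1,\dots,m\}^2$, so $T=m^2$. Let $k=\lfloor c_a m/\ln^{a+1}m\rfloor$ for a small constant $c_a>0$, and put $n=2km$.

Draw a coprime pair $(i,j)$ uniformly from $\{1,\dots,k\}^2$. There are at least $k^2/2$ such pairs, since the reciprocals of the squares of the primes sum to less than $1/2$. The level sets of $ix_1+jx_2$ partition the pool into at most $n$ regions, which parallel cuts separate. Two distinct points lie in one level set for at most one coprime pair. Thus we can take $p=2/k^2$.

Halfplanes cut out at most $T^2$ subsets of the pool. Trees with at most $n\ln^an$ leaves therefore produce at most $(T^2+2)^{2n\ln^an}$ labelings. For small $c_a$ and large $m$, this is at most $e^{T/8}/20$. Lemma 13 gives a lower bound of $k/2=\Omega\big(\sqrt{n/\ln^{a+1}n}\big)$. ∎
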